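# A SHORT PROOF OF THE CHARACTERIZATIONS OF WEAK SHARP MINIMA FOR SMOOTH SEMI-INFINITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Yang [*SIAM J. Optim.*, 18 (2007), pp. 573–588] characterized local weak sharp minima of semi-infinite optimization problems by Fréchet, limiting, and Clarke normal cones. We give a short proof of their theorem under their hypotheses: the space is Euclidean, the index set is compact, the objective is $C^1$, and the constraint function and its derivative in the decision variable are jointly continuous. The proof uses no subdifferentials. It consists of one mean value estimate and one projection argument, the latter applied twice. Their tangent cone characterizations and the corresponding calmness criteria follow in a few lines.

**Key words.** semi-infinite optimization, weak sharp minima, normal cone, Clarke tangent cone, calmness

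**AMS subject classifications.** 90C34, 90C30, 49J52

## 1. Introduction

At a sharp minimum, a function grows at least linearly with the distance from the minimizer [11]. Weak sharp minima, introduced by Ferris [4], allow the minimizer to be replaced by a set of minimizers. For convex problems they can be recognized from the tangent and normal cones of that set [1]. They are closely tied to error bounds and to the calmness of constraint systems [6].

This paper concerns the semi-infinite problem (see [7] for background)

$$\text{(SIP)}\qquad \min f(x)\quad\text{subject to}\quad \phi(x,y)\le 0\ \text{ for all } y\in Y.$$

Here $X$ is a Euclidean space, $Y$ is a nonempty compact topological space, $f:X\to\mathbb R$ is continuously differentiable, and $\phi$ and its partial derivative $\phi'_x$ are continuous on $X\times Y$. Write $Z$ for the feasible set, fix $\bar x\in Z$, and put

$$S:=\{x\in Z: f(x)=f(\bar x)\},\qquad \psi(x):=f(x)-f(\bar x)+\max_{y\in Y}[\phi(x,y)]_+ .$$

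The set $S$ is closed and contains $\bar x$, and $\psi$ vanishes on $S$. Following [17], we call $\bar x$ a *local weak sharp minimum* of (SIP) if, for some $\eta,\delta>0$,

$$\eta\, d(x,S)\le\psi(x)\quad\text{for all } x\in B(\bar x,\delta). \tag{1.1}$$

It is a *local sharp minimum* if the same holds with $\|x-\bar x\|$ in place of $d(x,S)$.

Let $I_0(u):=\{y\in Y:\phi(u,y)=0\}$. The main theorem of Zheng and Yang [17, Theorem 3.1] states that $\bar x$ is a local weak sharp minimum if and only if, for some $\eta>0$ and all $u\in S$ near $\bar x$,

$$\tilde N(S,u)\cap\eta B_X\subset f'(u)+[0,1]\,\mathrm{co}\{\phi'_x(u,y):y\in I_0(u)\}. \tag{1.2}$$

Here $B_X$ is the closed unit ball, and $\tilde N$ may be the Fréchet, the limiting, or the Clarke normal cone.

The proof in [17] treats the three cones in succession. Fréchet normals are handled by the sum rule for limiting subdifferentials and the subdifferential formula for a maximum function. Limiting normals require a passage to the limit in multipliers and indices. Clarke normals require a regularity argument and the representation of the Clarke cone as the closed convex hull of the limiting cone. The tangent cone criteria are then deduced from the dual theorem.

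Later work has widened the setting. Zheng and Ng [16] treat subsmooth families through subdifferential formulas for suprema. Zhou, Mordukhovich, and Xiu [18] treat a class of nonsmooth functions by subdifferentials and subderivatives. See also [10] for error bounds and [14] for lower-$C^1$ functions.

We prove the theorem by going directly from (1.1) to the largest of the three cones. Given $z\in S$ near $\bar x$ and a direction $h$, project $z+th$ onto $S$ and let $t\to0^+$. This produces a tangent vector $w$ whose distance from $h$ is controlled. The same estimate, applied to $w$ with moving base points, shows that $w$ is a *Clarke* tangent vector. Pairing with a Clarke normal gives (1.2), and the two smaller cones need no further work. None of the calculus results listed above is needed.

The statements proved here are due to Zheng and Yang, and the ingredients have precedents. The upper estimate in Lemma 3.1 is of Danskin type [3], and the lower estimate is a form of [17, Lemma 3.1]. Dividing an error bound by $t$ along a ray to estimate the distance to the contingent cone is a known step; see [9, proof of Theorem 3.1], [15, Theorem 4.1], and [5]. Obtaining Clarke tangents from distance estimates goes back to Clarke [2, section 2.4]; see also Ioffe [8]. For sufficiency we keep the nearest point argument of [17]. Our contribution is to combine these steps so that the subdifferential calculus and the separate treatment of the three cones drop out. We have not compared the argument with the full proofs in [5, 10, 14, 16, 18], and we claim no priority for any single step.

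Section 2 fixes notation and records elementary facts. Section 3 proves the dual and primal characterizations. Section 4 applies them to calmness.

## 2. Preliminaries

We identify $X$ with its dual and write $B(x,r)$ for the open ball with center $x$ and radius $r$. Let $A\subset X$ be nonempty and closed, and let $a\in A$. The nonempty set of points of $A$ nearest to $x$ is denoted by $P_A(x)$. We use the following standard cones [13, Chapter 6].

- The *tangent cone* $T(A,a)$ consists of the $h$ for which there are $t_k\downarrow0$ and $h_k\to h$ with $a+t_kh_k\in A$.
- The *Clarke tangent cone* $T_c(A,a)$ consists of the $h$ such that, for all $a_k\to a$ in $A$ and all $t_k\downarrow 0$, there are $h_k\to h$ with $a_k+t_kh_k\in A$.
- The *Fréchet normal cone* $\hat N(A,a)$ consists of the $v$ such that, for each $\varepsilon>0$, one has $\langle v,b-a\rangle\le\varepsilon\|b-a\|$ for all $b\in A$ near $a$.
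- The *limiting normal cone* $N(A,a)$ consists of the limits of vectors $v_k\in\hat N(A,a_k)$ with $a_k\to a$ in $A$.
- The *Clarke normal cone* is $N_c(A,a):=\{v:\langle v,h\rangle\le0\text{ for all }h\in T_c(A,a)\}$.

Apart from elementary analysis, we quote only the following fact. It combines the compactness of the convex hull of a compact set with the separation theorem [12, Theorems 17.2 and 13.1].

**PROPOSITION 2.1.** *Let $K\subset X$ be nonempty and compact. Then $v\in\mathrm{co}\,K$ if and only if $\langle v,h\rangle\le\max_{p\in K}\langle p,h\rangle$ for all $h\in X$.*

The next lemma is textbook material. We include its proof for completeness.

**LEMMA 2.1.** (a) *$T_c(A,a)\subset T(A,a)$ and $\hat N(A,a)\subset N(A,a)\subset N_c(A,a)$.*

(b) *If $a\in P_A(x)$, then $x-a\in\hat N(A,a)$ and $d(x-a,T(A,a))=\|x-a\|$.*

*Proof.* (a) Only the last inclusion is not immediate. Let $v_k\in\hat N(A,a_k)$ with $a_k\to a$ and $v_k\to v$, and let $h\in T_c(A,a)$. Choose $t_k\downarrow0$ such that $\langle v_k,b-a_k\rangle\le\|b-a_k\|/k$ for all $b\in A$ within distance $t_k(\|h\|+1)$ of $a_k$. Take $h_k\to h$ with $a_k+t_kh_k\in A$. Then $\langle v_k,h_k\rangle\le\|h_k\|/k$ for large $k$, so $\langle v,h\rangle\le0$.

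(b) For $b\in A$, expanding $\|x-a\|^2\le\|x-b\|^2$ gives $2\langle x-a,b-a\rangle\le\|b-a\|^2$. Hence $x-a\in\hat N(A,a)$, and $\langle x-a,h\rangle\le0$ for all $h\in T(A,a)$. For such $h$ we get $\|x-a-h\|\ge\|x-a\|$, with equality at $h=0$. ∎

## 3. Weak sharp minima for smooth semi-infinite optimization problems

The assumptions and notation of section 1 remain in force. Adjoin to $Y$ an isolated point $y_0$ with $\phi(\cdot,y_0)\equiv0$, and call the resulting compact space $Y_0$. Put

$$g_y(x):=f(x)-f(\bar x)+\phi(x,y),\qquad\text{so that}\qquad \psi=\max_{y\in Y_0}g_y .$$

For $u\in S$ we have $g_y(u)=\phi(u,y)\le0$, with equality exactly on the nonempty compact set $J(u):=I_0(u)\cup\{y_0\}$. Define

$$D(u):=\mathrm{co}\{g_y'(u):y\in J(u)\}=f'(u)+[0,1]\,\mathrm{co}\{\phi'_x(u,y):y\in I_0(u)\},$$

$$\sigma_u(h):=\max_{y\in J(u)}\langle g'_y(u),h\rangle=\langle f'(u),h\rangle+\max_{y\in I_0(u)}[\langle\phi'_x(u,y),h\rangle]_+ .$$

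When $I_0(u)=\emptyset$, the last terms are read as $\{0\}$ and $0$, respectively, as in [17]. The function $\sigma_u$ is continuous and positively homogeneous. By Proposition 2.1,

$$v\in D(u)\iff\langle v,h\rangle\le\sigma_u(h)\ \text{ for all }h\in X. \tag{3.1}$$

The first lemma contains all that we need to know about $f$ and $\phi$.

**LEMMA 3.1.** *Let $z\in S$ and $\varepsilon>0$. There is $r>0$ such that, for all $x\in B(z,r)$ and $u\in S\cap B(z,r)$,*

$$\sigma_u(x-u)-\varepsilon\|x-u\|\ \le\ \psi(x)\ \le\ \sigma_z(x-u)+\varepsilon\|x-u\|. \tag{3.2}$$

*Proof.* Let $\bar y\in Y_0$. For all $(x,y)$ in some product neighborhood of $(z,\bar y)$, continuity gives $\phi(x,y)<0$ if $\bar y\notin J(z)$, and $\|g_y'(x)-g'_{\bar y}(z)\|<\varepsilon/2$ if $\bar y\in J(z)$. Passing to a finite cover of $Y_0$, we obtain $r>0$ with the following property:

$(*)$ If $\phi(\cdot,y)\ge0$ somewhere in $B(z,r)$, then $g_y'$ stays within $\varepsilon/2$ of a single point of $D(z)$ throughout $B(z,r)$.

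For the upper estimate, let $y$ maximize $\phi(x,\cdot)$ over $Y_0$. Then $\phi(x,y)\ge\phi(x,y_0)=0$, so $(*)$ applies. Since $g_y(u)\le0$, the mean value theorem gives $\theta\in[u,x]$ with

$$\psi(x)\le g_y(x)-g_y(u)=\langle g_y'(\theta),x-u\rangle\le\sigma_z(x-u)+\varepsilon\|x-u\|.$$

For the lower estimate, let $y\in J(u)$ attain $\sigma_u(x-u)$. Then $\phi(u,y)=0$, so by $(*)$ any two values of $g'_y$ on $B(z,r)$ differ by at most $\varepsilon$. Since $g_y(u)=0$, there is $\theta\in[u,x]$ with

$$\psi(x)\ge g_y(x)-g_y(u)=\langle g_y'(\theta),x-u\rangle\ge\sigma_u(x-u)-\varepsilon\|x-u\|.\qquad ∎$$

The second lemma is the projection argument.

**LEMMA 3.2.** *Suppose that (1.1) holds, and let $z\in S\cap B(\bar x,\delta)$. For every $h\in X$ there is $w\in T_c(S,z)$ with $\eta\|h-w\|\le\sigma_z(h)$.*

*Proof.* Take any $h\in X$, any $u_k\to z$ in $S$, and any $t_k\downarrow0$. Choose $w_k$ with $u_k+t_kw_k\in P_S(u_k+t_kh)$. By (1.1) and the upper estimate in (3.2),

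$$\limsup_{k\to\infty}\eta\|h-w_k\|=\limsup_{k\to\infty}\frac{\eta\, d(u_k+t_kh,S)}{t_k}\le\limsup_{k\to\infty}\frac{\psi(u_k+t_kh)}{t_k}\le\sigma_z(h). \tag{3.3}$$

First use (3.3) with $u_k=z$. The sequence $\{w_k\}$ is bounded, so it has a cluster point $w$, and $\eta\|h-w\|\le\sigma_z(h)$. Since $\psi(z+t_kw_k)=0$, the lower estimate in (3.2) gives $\sigma_z(w_k)\le\varepsilon\|w_k\|$ for each $\varepsilon>0$ and all large $k$. Hence $\sigma_z(w)\le0$.

Now use (3.3) with $w$ in place of $h$ and with arbitrary $u_k\to z$ in $S$ and $t_k\downarrow0$. As $\sigma_z(w)\le0$, it provides vectors $w_k'\to w$ with $u_k+t_kw_k'\in S$. This is the definition of $w\in T_c(S,z)$. ∎

We can now prove the dual characterizations.

**THEOREM 3.1** (Zheng and Yang [17, Theorem 3.1]). *Under the assumptions of section 1, the following are equivalent for $\bar x\in Z$:*

(i) *$\bar x$ is a local weak sharp minimum of* (SIP).

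(ii) *For some $\eta,\delta>0$, $\ \hat N(S,u)\cap\eta B_X\subset D(u)$ for all $u\in S\cap B(\bar x,\delta)$.*

(iii) *For some $\eta,\delta>0$, $\ N(S,u)\cap\eta B_X\subset D(u)$ for all $u\in S\cap B(\bar x,\delta)$.*

(iv) *For some $\eta,\delta>0$, $\ N_c(S,u)\cap\eta B_X\subset D(u)$ for all $u\in S\cap B(\bar x,\delta)$.*

*Proof.* (i)⇒(iv). Assume (1.1), and let $u\in S\cap B(\bar x,\delta)$ and $v\in N_c(S,u)\cap\eta B_X$. Given $h\in X$, take $w\in T_c(S,u)$ from Lemma 3.2. Then

$$\langle v,h\rangle\le\langle v,h-w\rangle\le\eta\|h-w\|\le\sigma_u(h).$$

Thus $v\in D(u)$ by (3.1).

(iv)⇒(iii)⇒(ii). These follow from the inclusions in Lemma 2.1(a).

(ii)⇒(i). Fix $\varepsilon\in(0,\eta)$, and take $r\le\delta$ from Lemma 3.1 with $z=\bar x$. Let $x\in B(\bar x,r/2)\setminus S$ and $u\in P_S(x)$. Then $\|u-\bar x\|\le2\|x-\bar x\|<r$. By Lemma 2.1(b) and (ii), the vector $\eta(x-u)/\|x-u\|$ lies in $D(u)$. Therefore (3.1) and (3.2) give

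$$\eta\|x-u\|\le\sigma_u(x-u)\le\psi(x)+\varepsilon\|x-u\|. \tag{3.4}$$

So $(\eta-\varepsilon)\,d(x,S)\le\psi(x)$. For $x\in S$ both sides vanish. ∎

*Remark* 3.1. The proof extracts no subsequence from $Y$, so it applies as written to nonmetrizable compact index spaces.

*Remark* 3.2. If (1.1) holds, then (ii)–(iv) hold with the same $\eta$ and $\delta$. Conversely, any of (ii)–(iv) with constant $\eta$ gives (1.1) with every smaller positive constant, on a suitable ball. This loss cannot be avoided. Take $X=\mathbb R$, $Y=\{-1,1\}$, $f(x)=-x^2$, $\phi(x,y)=xy$, and $\bar x=0$. Then $S=\{0\}$ and $D(0)=[-1,1]$, so (ii)–(iv) hold with $\eta=1$. But $\psi(x)=|x|-x^2$, so (1.1) fails for $\eta=1$.

The primal characterizations require no new argument.

**THEOREM 3.2** ([17, Theorem 3.2]). *Under the assumptions of section 1, the following are equivalent for $\bar x\in Z$:*

(i) *$\bar x$ is a local weak sharp minimum of* (SIP).

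(ii) *For some $\eta,\delta>0$, $\ \eta\,d(h,T(S,u))\le\sigma_u(h)$ for all $u\in S\cap B(\bar x,\delta)$ and $h\in X$.*

(iii) *For some $\eta,\delta>0$, $\ \eta\,d(h,T_c(S,u))\le\sigma_u(h)$ for all $u\in S\cap B(\bar x,\delta)$ and $h\in X$.*

(iv) *For some $\eta,\delta>0$, $\ \eta\|x-u\|\le\sigma_u(x-u)$ for all $x\in B(\bar x,\delta)$ and $u\in P_S(x)$.*

*Proof.* Lemma 3.2 gives (i)⇒(iii), and $T_c\subset T$ gives (iii)⇒(ii). For (ii)⇒(iv), halve $\delta$, take $h=x-u$, and use Lemma 2.1(b). Finally, (iv) is the first inequality in (3.4), so (i) follows as in the preceding proof. ∎

The dual criterion for sharp minima in [17, Theorem 3.3] is equally short.

**COROLLARY 3.1.** *Under the same assumptions, $\bar x\in Z$ is a local sharp minimum of* (SIP) *if and only if $0\in\operatorname{int}D(\bar x)$.*

*Proof.* A local sharp minimum satisfies (1.1) and is isolated in $S$. Hence $\hat N(S,\bar x)=X$, and Theorem 3.1 gives $\eta B_X\subset D(\bar x)$ for some $\eta>0$. Conversely, this inclusion gives $\sigma_{\bar x}(h)\ge\eta\|h\|$ for all $h$. The lower estimate in (3.2), with $u=z=\bar x$ and $\varepsilon=\eta/2$, then yields $\psi(x)\ge\frac\eta2\|x-\bar x\|$ near $\bar x$. ∎

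## 4. Calmness for infinitely many smooth inequalities

Let $X$, $Y$, and $\phi$ be as in section 1, and give $C(Y)$ the maximum norm. As in [6, 17], consider

$$M(p):=\{x\in X:\phi(x,y)\le-p(y)\text{ for all }y\in Y\},\qquad p\in C(Y).$$

This multifunction is *calm* at $(0,\bar x)$, where $\bar x\in M(0)$, if there are $L,\delta>0$ such that $d(x,M(0))\le L\|p\|$ whenever $\|p\|<\delta$ and $x\in M(p)\cap B(\bar x,\delta)$. We recover the equivalence of (i)–(vii) in [17, Theorem 4.1], with constants related by $\tau=1/\eta$.

**THEOREM 4.1.** *Let $\bar x\in M(0)$, and take $f\equiv0$, so that $S=M(0)$. Then $M$ is calm at $(0,\bar x)$ if and only if one, and hence each, of the conditions* (ii)–(iv) *of Theorem 3.1 and* (ii)–(iv) *of Theorem 3.2 holds.*

*Proof.* It suffices to show that calmness is equivalent to (1.1) for some $\eta,\delta>0$. If $x\in M(p)$, then $\psi(x)\le\|p\|$, so (1.1) implies calmness. Conversely, every $x$ belongs to $M(p)$ for the constant function $p=-\psi(x)$. Its norm is $\psi(x)$, which tends to $0$ as $x\to\bar x$ by (3.2). Hence calmness gives $d(x,S)\le L\psi(x)$ near $\bar x$. ∎
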